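# Size Bounds for Why-Not Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of ten Cate, Civili, Sherkhonov and Tan, a tuple missing from a query result is explained by a tuple of concepts whose product contains it and contains no answer. We ask how many explanations are needed to account for *all* missing tuples over a finite domain, when the ontology may be chosen for the query and the data.

For every query of fixed arity $m$ with a nonempty result $Ans$, we show that $\tilde O(|Ans|^{1-1/m})$ explanations suffice. For every fixed conjunctive query without constants or comparisons, over a schema without integrity constraints, we determine the worst case up to polylogarithmic factors. On databases of size $N$, the number of explanations is $\tilde\Theta(N^{\kappa})$, and their size together with the ontology is $\tilde\Theta(N^{\rho})$. The exponents $\kappa<\rho$ are given by linear programs read off the query. The second lower bound holds for all factorised representations of the missing tuples. We also give a randomized algorithm that finds the explanations and the answers with $\tilde O(|Ans|^{1-1/m})$ unary queries, and show that this exponent is optimal.

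## 1. Introduction and Results

A query result usually leaves out far more tuples than it contains. A user who wants to understand the omissions cannot inspect them one at a time. She needs a small number of reasons, each accounting for many of them.

Much of the work on why-not questions explains a missing tuple by a change to the data [19] or by a responsible part of the query [12]. Ten Cate, Civili, Sherkhonov and Tan [10] proposed explanations that generalize. Their explanation is a tuple of concepts from an ontology, such as (*island town*, *capital*), whose product contains the missing tuple and avoids the query result. It therefore explains every other tuple in the product too. They studied the complexity of finding a most-general explanation for one tuple. Later work has sought compact approximate summaries of why-not provenance [24].

These results leave open how much explanations can summarize. For the answers of a join, the corresponding size question is settled by the bound of Atserias, Grohe and Marx [8]. We prove a counterpart for the missing answers.

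**Explaining all missing answers:** Call a set of explanations *complete* if it explains every missing tuple over the given finite domain. We allow the ontology to depend on the query and the database. Throughout, the query is fixed, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in the database size $N$.

Our first result applies to any query language. A nonempty $m$-ary result $Ans$ always has a complete set of $\tilde O(|Ans|^{1-1/m})$ most-general explanations. The number of reasons needed for the missing tuples is thus sublinear in the number of tuples present.

Our main result gives the exact exponents for all conjunctive queries without constants or comparisons. Projections, cycles and self-joins are allowed. We associate two rational numbers $\kappa<\rho$ with the query. Every database has an ontology of size $\tilde O(N^\rho)$ with a complete set of $\tilde O(N^\kappa)$ explanations. In the absence of integrity constraints, there are matching lower bounds:

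- Some databases require $\tilde\Omega(N^\kappa)$ explanations in every ontology, however large.
- On some databases, every union–product circuit for the missing tuples has size $\tilde\Omega(N^\rho)$. An ontology with a complete set of explanations is a special case of such a circuit.

The construction does not need the query result in advance. A randomized algorithm finds a complete set using $\tilde O(|Ans|^{1-1/m})$ *probes*, each of which filters the columns of the result and projects onto one column. It also recovers all answers. This gives output-sensitive evaluation for any query with fast probes.

Our concepts are defined by hashing and need not be meaningful to a user. The bounds give the limit against which meaningful ontologies can be measured. For example, whenever $\kappa>0$, the best tree-shaped ontology needs $\tilde\Theta(N^\rho)$ explanations in the worst case, polynomially more than the optimum.

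**More related work:** The least size of a complete set is the Boolean tensor rank of the complement of the result. Its logarithm is a nondeterministic communication complexity [23].

Covers of complements have been studied under degree bounds for graphs [5, 20], hypergraphs [26], and negated atoms in queries [3]. For $m=2$, our first bound follows from [5, 20] by treating values of high degree separately. For higher arity we use a different parameter, the density of homomorphic images. Products of intervals that avoid a relation are the gap boxes of [4], and [6] studies how to order the domain so that few are needed.

Factorised representations of query *answers* are studied in [25, 9]. Our circuit lower bound uses the thin-set method of Gashkov and Sergeev [16]. For two attributes, Katz [22] constructed dense thin sets whose complements are unions of few products; see [21] for the consequence for circuits. We construct such sets for any number of attributes and any domain sizes.

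Output-sensitive bounds like ours, sometimes with better exponents, are known for join-projects and acyclic conjunctive queries [7, 13, 18] and for path queries [2, 1]. Those algorithms use the structure of the query. Ours uses only probes.

**Outline:** Section 2 fixes notation, and Section 3 states the main theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 gives the algorithm. Section 7 treats taxonomies, the derived ontologies of [10], and unions of queries.

## 2. Preliminaries

A *database* over a fixed relational schema is a pair $(D,I)$. Here $I$ is a finite set of facts, and $D$ is a nonempty finite set of constants containing those of $I$. We think of $D$ as the constants about which a user may ask. The *size* of the database is $N=|D|+|I|$. Schemas have no integrity constraints; our upper bounds of course remain valid if constraints are added. We write $[T]=\{1,\dots,T\}$, and $\log$ is to base 2.

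**Queries.** An $m$-ary query, $m\ge1$, returns a relation $Ans=q(I)\subseteq D^m$. The tuples in $D^m\setminus Ans$ are *missing*.

A *conjunctive query* (CQ) has the form $q(x_1,\dots,x_m)=\exists\bar z.\,\varphi$, where $\varphi$ is a conjunction of relational atoms without constants. The *head variables* $x_i$ are distinct and occur in $\varphi$. We also use them as names for the columns of $Ans$. A *match* is an assignment of constants to variables that sends every atom to a fact.

A CQ is a *core* if every homomorphism from it to itself that fixes the head variables is an automorphism. Every CQ is equivalent to a core, unique up to isomorphism [11]. We always replace a CQ by its core.

**Ontologies and explanations.** An ontology in [10] consists of concepts, a subsumption pre-order, and an extension for each concept. Every finite family of subsets of $D$, ordered by inclusion, is such an ontology. We identify a concept with its extension within $D$.

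A *box* is a product $C_1\times\dots\times C_m$ of sets, called its *sides*. An *explanation* is a box disjoint from $Ans$ whose sides are concepts. It explains each tuple that it contains. It is *most general* if no explanation strictly subsumes it side by side. In a finite ontology, each explanation is contained in a most-general one.

To measure a finite ontology, we present it as a directed acyclic graph. Its leaves are singletons, and every other node is the union of its children. Its *size* is the number of nodes and edges.

**Factorised representations.** A *factorised representation* [25, 9] is a circuit in which each gate computes a relation over a nonempty set of attributes. There are three kinds of gates:

- An input gate computes one tuple with one attribute.
- A union gate has any number of children, all over the same attributes.
- A product gate has two children over disjoint sets of attributes.

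Unions need not be disjoint. The *size* is the number of gates and wires.

The union of $e$ explanations over an ontology of size $s$ has a factorised representation of size $O(m(s+e))$. Take one copy of the ontology for each column, $m-1$ product gates for each explanation, and a final union.

## 3. Complete Sets of Explanations

**Definition 3.1 (Complete set).** A set of explanations is *complete* if its union is $D^m\setminus Ans$.

The number of missing tuples says little about the number of explanations needed.

**Example 3.2.** Let $D=\{0,1\}^\ell$, and let $Ans$ be the equality relation. Almost all pairs are missing, yet $2\ell$ explanations suffice: for each position $p$ and bit $b$, take (*bit $p$ is $b$*, *bit $p$ is not $b$*).

Now take the query $q(x,y)=\exists z.\,\mathrm{Train}(x,z)\wedge\mathrm{Train}(z,y)$. Let there be $2^\ell$ origins and $2^\ell$ separate destinations, each group named by the strings in $\{0,1\}^\ell$. Origin $u$ has a train to each hub $(p,u_p)$. Hub $(p,b)$ has a train to each destination $v$ with $v_p\ne b$. An origin–destination pair is missing exactly when the two names agree. A box containing two such pairs also contains an answer. This database has size $O(\ell2^\ell)$ and needs $2^\ell$ explanations. ∎

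The worst case depends on how existential variables tie the head variables together. The following decomposition is familiar from the study of counting query answers [14].

**Definition 3.3 (Blocks and exponents).** Call two atoms of a CQ $q$ adjacent if they share an existential variable. A *block* is a connected component of atoms. Write $Y_B$ for the set of head variables in block $B$.

A *packing* assigns a weight $w_x\ge0$ to each head variable $x$, so that the head variables in any one atom of $q$ have total weight at most 1. Define

$$
\rho(q)=\max_{B,w}\ \sum_{x\in Y_B}w_x,
\qquad
\kappa(q)=\max_{B,w}\ \Big(\sum_{x\in Y_B}w_x-\max_{x\in Y_B}w_x\Big),
$$

where $w$ ranges over packings and $B$ over blocks with $Y_B\neq\emptyset$.

For a given block, both maximizations are linear programs. By duality, the first gives the fractional edge cover number of $Y_B$. The second gives the least weight of a fractional cover that may fall short by a total of one vertex.

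We have $\rho\ge1$ and $\rho-1\le\kappa\le(1-1/m)\rho$. If no block has two head variables, then $\kappa=0$. Otherwise $\kappa\ge1/2$, by giving two variables of a block weight $1/2$ each. Table 1 lists some values.

| Query | $\rho$ | $\kappa$ |
|---|---|---|
| $R(x_1,\dots,x_m)$ | $1$ | $1-1/m$ |
| $R(x_1,x_2)\wedge S(x_2,x_3)\wedge T(x_3,x_1)$ | $1$ | $1/2$ |
| $\exists z.\,R(x_1,z)\wedge R(z,x_2)$ | $2$ | $1$ |
| $\exists z.\,R(x_1,x_2,z)\wedge S(x_3,x_4,z)$ | $2$ | $3/2$ |
| $\exists z.\,R_1(x_1,z)\wedge\dots\wedge R_m(x_m,z)$ | $m$ | $m-1$ |

*Table 1: Exponents for the total size and for the number of explanations.*

We can now state our two main theorems.

**Theorem 3.4 (Arbitrary queries).** *Fix $m\ge1$. For every $m$-ary query and every database of size $N$ with $Ans\ne\emptyset$, there is an ontology of size $\tilde O(|D|+|Ans|)$ with a complete set of $O(|Ans|^{1-1/m}\log^3N)$ most-general explanations.*

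**Theorem 3.5 (Conjunctive queries).** *Fix a CQ $q$ without constants or comparisons, over a schema without integrity constraints. Let $\kappa=\kappa(q)$ and $\rho=\rho(q)$.*

1. *Every database of size $N$ has an ontology of size $\tilde O(N^\rho)$ with a complete set of $O(N^\kappa\log^3N)$ most-general explanations.*
2. *For every large $N$, there is a database of size at most $N$ on which every complete set, in every ontology, has $\Omega((N/\log N)^\kappa)$ members.*
3. *For every large $N$, there is a database of size at most $N$ on which every factorised representation of the missing tuples has size $\tilde\Omega(N^\rho)$. In particular, the size of an ontology plus the cardinality of a complete set over it is $\tilde\Omega(N^\rho)$.*

Part 2, applied to the first row of Table 1, shows that the exponent $1-1/m$ in Theorem 3.4 is optimal.

## 4. Obtaining Optimal Ontologies

We first construct an ontology from an arbitrary relation. We then apply the construction to the blocks of a CQ.

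### 4.1 Ontologies derived from a relation

Let $Q\subseteq D^m$ be nonempty. It plays the role of $Ans$. Put

$$n=|D|,\qquad h=\lceil\log(4mn)\rceil,\qquad \varepsilon=\frac1{4mh}.$$

For $m=2$, if each value in one column occurs in at most $d$ tuples, then $O(d\log n)$ explanations suffice [5, 20]. This fails for $m=3$. Let $Q$ consist of the tuples $(u,v,(a,b))$, with $u,v,a,b\in[d]$, in which exactly one of $u=a$ and $v=b$ holds. Each value in the last column occurs fewer than $2d$ times. However, no explanation contains two of the $d^2$ missing tuples $(a,b,(a,b))$.

We therefore measure how dense $Q$ can become when values are merged.

**Definition 4.1 (Density).** For maps $f_1,\dots,f_m:D\to[T]$, write $f(\bar a)=(f_1(a_1),\dots,f_m(a_m))$. The *density* of $Q$ is

$$\delta(Q)=\max_{T\ge1}\ \max_f\ \frac{|f(Q)|}{T}.$$

Since $|f(Q)|\le\min(|Q|,T^m)\le|Q|^{1-1/m}\,T$, we have

$$1\le\delta(Q)\le|Q|^{1-1/m}.\tag{1}$$

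Theorem 3.4 is thus a consequence of the following result.

**Theorem 4.2.** *There is an ontology with a complete set of at most $8(mh)^3\delta(Q)$ most-general explanations for $Q$. For fixed $m$, the ontology has size $O((n+|Q|)h^3)$.*

The idea is to reveal random hash values one bit at a time, cycling through the columns. Initially, a missing tuple is indistinguishable from the answers. At some point, one bit in one column separates it from all of them. That column is then likely to be crowded with answers that share the tuple's other hash values. The density limits the number of crowded places.

Choose independent uniformly random functions $g_1,\dots,g_m:D\to\{0,1\}^h$. A *stage* is an integer $s$ with $0\le s\le mh$. Write $s=mt+k-1$ with $k\in[m]$, and call $t$ the *depth* and $k$ the *direction* of the stage.

Let $f_i^s(v)$ be the prefix of $g_i(v)$ of length $t+1$ if $i<k$, and of length $t$ if $i\ge k$. Thus $f^0$ is constant and $f^{mh}=g$. Passing from $f^s$ to $f^{s+1}$ changes only column $k$.

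A *slab* of stage $s<mh$ is given by a bit string $u_i$ of the appropriate length for each $i\ne k$. It is the box

$$S=\{\bar b\in D^m : f_i^s(b_i)=u_i\text{ for all }i\ne k\}.$$

Let $L(S)=\pi_k(Q\cap S)$. Replacing the $k$th side of $S$ by $D\setminus L(S)$ gives a box $E(S)$ disjoint from $Q$. The slab is *heavy* if

$$|f_k^s(L(S))|\ge\varepsilon2^t.$$

**Lemma 4.3.** *For every choice of the $g_i$, there are at most $8(mh)^2\delta(Q)$ heavy slabs.*

*Proof.* Fix a stage $s$. Each $f_i^s$ takes at most $2^{t+1}$ values. Summing over the slabs of this stage gives

$$\sum_S|f_k^s(L(S))|=|f^s(Q)|\le2^{t+1}\delta(Q).$$

Hence at most $2\delta(Q)/\varepsilon=8mh\,\delta(Q)$ of them are heavy. There are $mh$ stages with slabs. ∎

The next lemma is stated for answers as well as missing tuples, since Section 6 needs both cases.

**Lemma 4.4.** *Fix $\bar a\in D^m$. With probability at least $1/2$, there is a heavy slab $S$ containing $\bar a$, of some direction $k$, such that no tuple of $(Q\setminus\{\bar a\})\cap S$ has $k$th entry $a_k$.*

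*Proof.* Let $Q'=Q\setminus\{\bar a\}$. If $Q'$ is empty, take the slab $D^m$ of stage 0, which is heavy because $Q\ne\emptyset$. Assume now that $Q'\ne\emptyset$.

Say that stage $s$ *collides* if $f^s(\bar a)\in f^s(Q')$. Stage 0 collides. If stage $mh$ collides, then $g_i(v)=g_i(a_i)$ for some $i$ and some $v\ne a_i$. This has probability at most $mn2^{-h}\le1/4$.

For a stage $s<mh$ of depth $t$ and direction $k$, let $S_s$ be its slab containing $\bar a$, and let $L_s=\pi_k(Q'\cap S_s)$. The stage collides exactly when $f_k^s(a_k)\in f_k^s(L_s)$. Call it *unlucky* if it collides and

$$a_k\notin L_s\quad\text{and}\quad|f_k^s(L_s)|<\varepsilon2^t.$$

Condition on all hash values except $g_k(a_k)$. This determines $S_s$ and $L_s$, which do not depend on $g_k$. If $a_k\notin L_s$, it also determines $f_k^s(L_s)$, while $f_k^s(a_k)$ remains uniform on $2^t$ strings. Each stage is therefore unlucky with probability at most $\varepsilon$. The probability that some stage is unlucky is at most $mh\varepsilon=1/4$.

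With probability at least $1/2$, then, no stage is unlucky and stage $mh$ does not collide. In that case, choose $s$ such that stage $s$ collides and stage $s+1$ does not.

Suppose that $a_k\in L_s$, witnessed by $\bar b\in Q'\cap S_s$. The maps $f^s$ and $f^{s+1}$ agree outside column $k$, and $b_k=a_k$. Thus $f^{s+1}(\bar b)=f^{s+1}(\bar a)$, a contradiction.

So $a_k\notin L_s$. Since stage $s$ is not unlucky, $|f_k^s(L_s)|\ge\varepsilon2^t$. As $L_s\subseteq L(S_s)$, the slab $S_s$ is heavy. ∎

*Proof of Theorem 4.2.* Perform $mh$ rounds with independent hash functions. Collect the nonempty boxes $E(S)$ of all heavy slabs. By Lemma 4.3, there are at most $8(mh)^3\delta(Q)$ of them.

By Lemma 4.4, each round covers a given missing tuple with probability at least $1/2$. The probability that some missing tuple is never covered is at most

$$n^m2^{-mh}\le(4m)^{-m}\le1/4.\tag{2}$$

Fix an outcome in which all are covered.

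We next present the sides as an ontology. For each hash function $g_i$, the nonempty preimages of prefixes form a tree of size $O(nh)$. These trees contain all sides other than the sets $D\setminus L(S)$.

For those sets, order $D$ and add a balanced binary tree over it. The set $D\setminus L(S)$ is a union of at most $|L(S)|+1$ intervals, and each interval is a union of $O(h)$ nodes of this tree. Heavy slabs have $L(S)\ne\emptyset$, and within one stage $\sum_S|L(S)|\le|Q|$. Each stage of each round thus adds size $O(|Q|h)$. For fixed $m$, the total is $O((n+|Q|)h^3)$.

Finally, replace every collected box by a most-general explanation containing it. ∎

### 4.2 Ontologies for a conjunctive query

Suppose that $Ans\ne\emptyset$. For each block $B$ with head variables, let $Q_B=\pi_{Y_B}(Ans)$. We bound its density by refining the entropy argument used for join sizes [8].

**Lemma 4.5.** *We have $\delta(Q_B)\le N^\kappa$ and $|Q_B|\le N^\rho$.*

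*Proof.* Write $Y=Y_B$, and take maps $f_x:D\to[T]$ for $x\in Y$. Let $(U_x)_{x\in Y}$ be uniformly distributed on $f(Q_B)$. Order $Y$ and put

$$w_x=\frac{H\big(U_x\mid (U_y)_{y<x}\big)}{\log N},$$

where $H$ is Shannon entropy. Give weight zero to head variables outside $Y$.

Consider an atom of $q$, and let $F$ be the set of its variables in $Y$. Each tuple of $\pi_F(Q_B)$ can be read from a fact matching that atom. Hence $(U_x)_{x\in F}$ takes at most $N$ values. Removing conditions cannot decrease entropy, so the chain rule gives

$$\sum_{x\in F}w_x\le\frac{H((U_x)_{x\in F})}{\log N}\le1.$$

Thus $w$ is a packing.

The chain rule also gives $|f(Q_B)|=N^{\sum_{x\in Y}w_x}$. Each $U_x$ takes at most $T$ values, so $T\ge N^{w_x}$ for all $x$. It follows that $|f(Q_B)|/T\le N^\kappa$. Taking the $f_x$ injective gives $|Q_B|\le N^\rho$. ∎

*Proof of Theorem 3.5(1).* If $Ans=\emptyset$, the single box $D^m$ suffices. Otherwise, a tuple $\bar a$ is an answer exactly when $\pi_{Y_B}(\bar a)\in Q_B$ for every block with head variables. Indeed, these conditions provide matches of the blocks that agree with $\bar a$. A block without head variables has a match because $Ans\neq\emptyset$. Different blocks share no existential variable, so the matches combine.

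Apply Theorem 4.2 to each $Q_B$, and extend its boxes by the side $D$ in all columns outside $Y_B$. Together, these boxes form a complete set over the union of the ontologies. Lemma 4.5 and $\rho\ge1$ give the stated bounds. Enlarge each box to a most-general explanation. ∎

## 5. Lower Bounds for All Ontologies

Both lower bounds encode a hard relation in one block. The relation must be a union of few boxes, so that the existential variables can name a box at little cost.

### 5.1 Encoding a relation in a block

Fix a block $B$ with $Y=Y_B\ne\emptyset$. Take nonempty finite sets $V_x$ for $x\in Y$, and let $V=\prod_{x\in Y}V_x$. For $\bar a\in V$, let $\hat a$ be the $m$-tuple with entry $(x,a_x)$ in each column $x\in Y$, and entry $(x,*)$ in every other column $x$. Tagging constants by variables is a standard way to handle self-joins in cores; see [17].

**Lemma 5.1.** *Let $P=P_1\cup\dots\cup P_c\subseteq V$ be a union of $c\ge1$ boxes. Suppose that, for every atom of $q$, the product of the numbers $|V_x|$ over its variables $x\in Y$ is $O(M)$. Then there is a database of size $O(cM)$, with $\sum_x|V_x|+O(c)$ constants, such that for all $\bar a\in V$ we have $\hat a\in D^m$ and*

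$$\hat a\in Ans\iff\bar a\in P.$$

*Proof.* For $j\in[c]$ and $\bar b\in P_j$, define an assignment

$$
\nu_{j,\bar b}(u)=
\begin{cases}
(u,b_u)&\text{if }u\in Y,\\
(u,j)&\text{if }u\text{ is an existential variable of }B,\\
(u,*)&\text{otherwise.}
\end{cases}
$$

Let $I$ contain the images of all atoms under all these assignments. Let $D$ consist of the constants of $I$ and the entries of all tuples $\hat a$. Each atom contributes $O(cM)$ facts, and each $|V_x|$ is $O(M)$. This proves the size bounds. If $\bar a\in P_j$, then $\nu_{j,\bar a}$ shows that $\hat a\in Ans$.

Conversely, let $\mu$ be a match producing $\hat a$. The map $\tau(u,v)=u$ is a homomorphism from $I$ to $q$. Since $\tau\mu$ fixes the head variables and $q$ is a core, $\tau\mu$ is an automorphism. Replacing $\mu$ by $\mu(\tau\mu)^{-1}$, we may assume that $\tau\mu$ is the identity. The tags in a fact identify the atom that generated it. Therefore, on each atom, $\mu$ agrees with some $\nu_{j,\bar b}$.

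If $B$ has no existential variable, it is a single atom containing all of $Y$. Then $\bar a=\bar b\in P$.

Otherwise, every atom of $B$ contains an existential variable, whose image determines $j$. Adjacent atoms have the same $j$, so all atoms of $B$ do. Each $x\in Y$ occurs in one of them, and hence $a_x\in\pi_x(P_j)$. Since $P_j$ is a box, $\bar a\in P_j$. ∎

### 5.2 The number of explanations

We generalize Example 3.2 by a fooling-set argument [23].

*Proof of Theorem 3.5(2).* If $\kappa=0$, any database with a missing tuple will do. Otherwise, choose $B$ and $w$ attaining $\kappa$, and let $y\in Y$ have the largest weight. For a parameter $M\ge2$, put

$$\ell_x=\lceil w_x\log M\rceil,\qquad V_x=\{0,\dots,2^{\ell_x}-1\}.$$

Let $P$ consist of the tuples whose bitwise exclusive-or is nonzero. Such a tuple is witnessed by a bit position and a pattern of odd parity at that position. So $P$ is a union of at most $\ell_y2^{|Y|}=O(\log M)$ boxes. Since $w$ is a packing and $|V_x|\le2M^{w_x}$, Lemma 5.1 gives a database of size $O(M\log M)$.

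Every choice of entries outside column $y$ extends to exactly one tuple of $V\setminus P$. Hence

$$|V\setminus P|=\prod_{x\in Y\setminus\{y\}}|V_x|\ge M^\kappa.$$

Suppose a box contains $\hat a$ and $\hat b$, where $\bar a,\bar b\in V\setminus P$ and $a_x\ne b_x$. Replacing $a_x$ by $b_x$ in $\bar a$ gives a tuple with exclusive-or $a_x\oplus b_x\ne0$. Its tagged version is an answer and lies in the box. Thus each tuple of $V\setminus P$ needs its own explanation. Choose $M=\Theta(N/\log N)$. ∎

### 5.3 The total size

A relation $Z$ is *$K$-thin* if it contains no product $A\times A'$ of relations over complementary sets of attributes with $|A|>K$ and $|A'|>K$. We need a large thin relation whose complement can be encoded by Lemma 5.1.

We use the sunflower lemma [15]: every family of more than $s!(d-1)^s$ sets of size $s$ contains $d$ sets whose pairwise intersections are all equal. These sets form a *sunflower*. The common intersection is its *kernel*, and the remaining parts are its *petals*.

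**Lemma 5.2.** *Let $r=|Y|$ and $d=\lceil4(\ln|V|+r+2)\rceil$. There is a union $P$ of $d^r$ boxes such that $Z=V\setminus P$ is $(r!\,d^r)$-thin and $|Z|\ge|V|/8$.*

*Proof.* For $j\in[d^r]$ and $x\in Y$, form $P_{j,x}$ by selecting each element of $V_x$ with probability $1/d$. All selections are independent. Let $P_j=\prod_xP_{j,x}$ and $P=\bigcup_jP_j$.

A fixed tuple lies in $Z$ with probability $(1-d^{-r})^{d^r}\ge1/4$. Since $|Z|\le|V|$, the event $|Z|\ge|V|/8$ has probability at least $1/7$.

View a tuple as the set of its attribute–value pairs. If $Z$ is not $(r!\,d^r)$-thin, the sunflower lemma gives $A\times A'\subseteq Z$, where $A$ and $A'$ are sunflowers of $d$ tuples over nonempty complementary sets $F$ and $Y\setminus F$.

Fix any two such sunflowers and an index $j$. The petals of $A$ are disjoint and have a common size $p\ge1$. The probability that some member of $A$ lies in $\prod_{x\in F}P_{j,x}$ is

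$$
d^{-(|F|-p)}\big(1-(1-d^{-p})^d\big)\ \ge\ \tfrac12d^{1-|F|}.
$$

Here we used $1-e^{-u}\ge u/2$ for $u=d^{1-p}\le1$. The corresponding event for $A'$ is independent of this one. So $P_j$ meets $A\times A'$ with probability at least $d^{2-r}/4$. By independence over $j$,

$$\Pr[A\times A'\subseteq Z]\le e^{-d^2/4}.$$

There are at most $2^r|V|^d$ choices of $F,A,A'$. The probability that $Z$ is not thin is therefore at most

$$2^r|V|^de^{-d^2/4}\le2^re^{-d(r+2)}<1/7.$$

Some outcome has both required properties. ∎

The next lemma is the thin-set argument of [16], adapted to our circuits.

**Lemma 5.3.** *Suppose a factorised representation computes a relation whose intersection $Z$ with some box $W$ is $K$-thin, where $K\ge1$. Then its size is at least $|Z|/K^3$.*

*Proof.* We may assume $|Z|>K$. Replace each input whose value is outside the corresponding side of $W$ by the empty relation. The circuit now computes $Z$.

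Let $A_g$ be the relation at gate $g$. Let $A'_g$ consist of the tuples $\bar b$ over the remaining attributes, with entries from the sides of $W$, such that $A_g\times\{\bar b\}\subseteq Z$. Call $g$ *large* if $|A_g|>K$. For a large gate, $|A'_g|\le K$.

Say that $\bar a\in Z$ *passes* $g$ if $\bar a\in A_g\times A'_g$. Every tuple of $Z$ passes the output gate, which is large. A tuple passing a product gate passes both children. A tuple passing a union gate passes each child that contains its restriction.

For each $\bar a\in Z$, choose a large gate $g$ that it passes, such that it passes no large child of $g$. This gate is not an input. There are two cases:

- If $g$ is a product, neither child is large. Then $\bar a$ lies in $A_g\times A'_g$, which has at most $K^3$ elements. Charge it to $g$.
- If $g$ is a union, then $\bar a\in A_{g'}\times A'_g$ for a child $g'$ that is not large. This set has at most $K^2$ elements. Charge $\bar a$ to the wire from $g'$ to $g$.

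No gate or wire receives more than $K^3$ charges. ∎

*Proof of Theorem 3.5(3).* Choose $B$ and $w$ attaining $\rho$, and take $|V_x|=\lceil M^{w_x}\rceil$. Then $|V|\ge M^\rho$, and Lemma 5.2 applies with $d=O(\log M)$. Encode its relation $P$ by Lemma 5.1. The database has size $O(M\log^rM)$.

Let $W=\{\hat a:\bar a\in V\}$, which is a box. The missing tuples in $W$ are a copy of $Z$ with constant columns added. They form an $O(\log^rM)$-thin relation with at least $M^\rho/8$ tuples. Lemma 5.3 gives the lower bound $\Omega(M^\rho/\log^{3r}M)$. Choose $M=\Theta(N/\log^rN)$. ∎

## 6. An Algorithm for Computing Complete Sets

The algorithms of [10] take the query result as input. We now show that the construction of Section 4 needs only unary queries against it.

A *probe* of $Q\subseteq D^m$ takes a box $S$ and a column $k$, and returns $\pi_k(Q\cap S)$. One probe detects whether $Q$ is empty, so assume that it is not. We keep the notation of Section 4.1 and give the elements of $D$ distinct $h$-bit *names*.

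The *children* of a slab of stage $s<mh-m$ are the $2^{m-1}$ slabs of stage $s+m$ obtained by adding one bit to each defining string. They have the same direction as their parent.

**Algorithm 1: Slab Search.** Repeat the following $mh$ times.

1. Draw fresh functions $g_1,\dots,g_m$. Put all slabs of stages $0,\dots,m-1$ in a queue.
2. While the queue is nonempty, remove a slab $S$, of direction $k$, and obtain $L(S)$ by a probe. If $S$ is heavy, do the following.
   - (a) Output $E(S)$ if it is nonempty. Enqueue the children of $S$, if any.
   - (b) For each $i\ne k$ and $p\in[h]$, split side $i$ of $S$ by the $p$th bit of the names. Probe both halves in direction $k$.
   - (c) For each $v\in L(S)$ returned by exactly one half of every split, output the tuple whose $k$th entry is $v$ and whose other entries are named by those bits.

**Theorem 6.1 (Correctness and cost of Slab Search).** *Fix $m$, and let $Q\subseteq D^m$ be nonempty.*

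1. *Every output box is disjoint from $Q$, and every output tuple belongs to $Q$. With probability at least $3/4$, the boxes form a complete set and all tuples of $Q$ are output.*
2. *The algorithm outputs $O(\delta(Q)h^3)$ boxes and makes $O(\delta(Q)h^4)=\tilde O(|Q|^{1-1/m})$ probes. It uses $\tilde O(n)$ additional time per probe.*
3. *Suppose a randomized algorithm, for every $Q\subseteq[T]^m$, finds a complete set or finds $Q$ with probability at least $3/4$. Then it makes at least $T^{m-1}-1$ probes in the worst case. Thus the exponent $1-1/m$ is optimal.*

*Proof.* We first show that every heavy slab is visited. Let $S$ be heavy, of stage $s\ge m$ and depth $t$, and let $S'$ be its parent. We have $L(S)\subseteq L(S')$, and deleting the last hash bit merges at most two strings into one. Hence

$$|f_k^{s-m}(L(S'))|\ge\tfrac12|f_k^s(L(S))|\ge\varepsilon2^{t-1}.$$

So $S'$ is heavy, and the claim follows by induction on the depth.

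A value $v$ passes the test in (c) exactly when a single tuple of $Q\cap S$ has $k$th entry $v$. Indeed, two such tuples differ in some bit of some name, and then both halves of that split return $v$. When the tuple is unique, the probes spell out its entries. Thus all outputs are correct.

By Lemma 4.4, each round settles a given $\bar a\in D^m$ with probability at least $1/2$: the tuple is output if it belongs to $Q$, and covered otherwise. Inequality (2) proves part 1.

Each round begins with fewer than $2^m$ slabs. Each heavy slab causes at most $2^{m-1}+2mh$ further probes. The remaining work consists of scanning and sorting lists of $O(n)$ items per probe. Part 2 follows from Lemma 4.3 and (1).

For part 3, choose $Q$ uniformly among the $2^{T^m}$ subsets of $[T]^m$. Fix the algorithm's random choices so that it succeeds on at least three quarters of them. A probe has at most $2^T$ possible replies. An algorithm making at most $p$ probes therefore has at most $2^{pT}$ possible outputs. A correct output determines $Q$, so $pT\ge T^m-1$. ∎

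**Corollary 6.2.** *Suppose that probes of the result of a fixed $m$-ary query take time at most $\Lambda\ge|D|$. Then, with probability at least $3/4$, the result and a complete set of explanations can be computed in time $\tilde O(\Lambda(1+|Ans|^{1-1/m}))$.*

Probes take time $\tilde O(N)$ for acyclic CQs, by semijoins, and for regular path queries, by graph search. The same holds for the pairs within a given distance in a graph with nonnegative edge lengths, by one multi-source shortest-path computation with unit-cost arithmetic.

## 7. Variations of the Framework

We consider two restrictions on the ontology and one extension of the query language.

**Taxonomies.** A *taxonomy* is an ontology in which any two concepts are nested or disjoint. Its concepts are intervals in a suitable linear order of $D$.

**Proposition 7.1.** *Let $q$ be a CQ with $\kappa(q)>0$. If the ontology must be a taxonomy, chosen freely for each database, then the worst-case cardinality of a smallest complete set is $\tilde\Theta(N^\rho)$. The same holds if the concepts are the intervals of a freely chosen linear order.*

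*Proof.* For the upper bound, assume $Ans\ne\emptyset$ and fix any order of $D$. We use the gaps in a trie for each $Q_B$, as in [4]. For each proper prefix $(b_1,\dots,b_{i-1})$ of a tuple of $Q_B$, consider the maximal intervals $J$ of values that do not extend it to a longer prefix. Take the boxes

$$\{b_1\}\times\dots\times\{b_{i-1}\}\times J\times D\times\dots\times D.\tag{3}$$

They cover exactly the complement of $Q_B$. A prefix with $e\ge1$ extensions has at most $2e$ such intervals. Hence there are $O(|Q_B|)=O(N^\rho)$ boxes. Combine the blocks as in Section 4.2. Splitting each $J$ into $O(\log N)$ nodes of a balanced tree gives explanations over a taxonomy.

For the lower bound, choose $B$ and $w$ attaining $\rho$ with $\max_{x\in Y_B}w_x<\rho$. This is automatic if $\rho>1$. If $\rho=1$, give weight $1/2$ to two head variables of one block. The database from Section 5.3 then has $|D|=O(M^{\rho-\eta})$ for some $\eta>0$.

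Using a balanced tree over the chosen order, $e$ interval boxes give a factorised representation of size $O(|D|+e\log|D|)$. The lower bound from Section 5.3 forces $e=\tilde\Omega(N^\rho)$. ∎

**Ontologies derived from an instance.** In the ontology $\mathcal O_I$ of [10], the constants are linearly ordered. A concept is an intersection of expressions $\top$, $\{c\}$ and $\pi_A(\sigma_\theta(R))$. Here $\theta$ is a possibly empty conjunction of comparisons ($=,<,>,\le,\ge$) between attributes and constants.

**Proposition 7.2.** *Let $q$ be a CQ with $\kappa(q)>0$ in which no atom repeats a variable. Over databases whose domain is exactly the set of constants in $I$, the worst-case cardinality of a smallest complete set in $\mathcal O_I$ is $\Theta(N^\rho)$.*

*Proof.* An interval $J$ of $D$ is the union of the concepts $\pi_A(\sigma_{\min J\le A\le\max J}(R))$ over the constantly many columns of the schema. The boxes (3) therefore give the upper bound.

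For the lower bound, choose $B$ and $w$ attaining $\rho$ with $|Y_B|\ge2$. Let $V_x=[2\lceil M^{w_x}\rceil]$. Apply Lemma 5.1 to the boxes $\{\bar a:a_x\text{ is odd}\}$, one for each $x\in Y_B$. The database has size $O(M)$, and every constant occurs in a fact. Order the constants so that $(x,v)$ increases with $v$.

At least $M^\rho$ tuples of $V$ have only even entries, and their tagged versions are missing. Suppose an explanation contains two of them, $\hat a$ and $\hat b$, with $a_x<b_x$. Its concept in column $x$ has no singleton conjunct.

Consider a conjunct $\pi_A(\sigma_\theta(R))$ and a fact witnessing that $(x,a_x)$ belongs to it. Replace that entry by $(x,a_x+1)$. The result is a fact, because no atom repeats $x$ and each encoding box is closed under making an entry odd. It satisfies $\theta$, because the new entry lies between two values that satisfy the comparisons on $A$.

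Thus the concept contains $(x,a_x+1)$, and the explanation contains an answer. This is a contradiction, so $M^\rho$ explanations are needed. ∎

**Unions and nested views.** Nested view definitions without constants or comparisons unfold into unions of CQs. Our theorem extends to unions in which every disjunct ties all head variables together. An example is reachability with a bounded number of changes of train.

**Proposition 7.3.** *Let $q=q_1\vee\dots\vee q_p$ be a union of CQs with the same head, none contained in another. Suppose that the core of each $q_i$ has a block containing all head variables. Then Theorem 3.5 holds for $q$ with $\kappa=\max_i\kappa(q_i)$ and $\rho=\max_i\rho(q_i)$.*

*Proof.* Lemma 4.5 bounds the density and cardinality of each nonempty $q_i(I)$. Both quantities are subadditive under union, so Theorem 4.2 gives the upper bounds.

For each lower bound, use the database built for a disjunct $q_i$ attaining the relevant maximum. Suppose another disjunct $q_j$ had a match producing some $\hat a$. Composing it with the tag map $\tau$ would give a homomorphism from $q_j$ to $q_i$ fixing the head. Then $q_i$ would be contained in $q_j$. Hence $q$ and $q_i$ agree on all tuples $\hat a$, which are the only tuples used in Section 5. ∎

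The assumption on blocks cannot be dropped. Consider

$$\big(R(x_1,x_2)\wedge U(x_3)\wedge U(x_4)\big)\ \vee\ \big(U(x_1)\wedge U(x_2)\wedge R(x_3,x_4)\big).$$

Both disjuncts have $\kappa=1/2$. Interpret $U$ as $D$ and $R$ as inequality on $D$. The missing tuples are the $\Theta(N)$ tuples $(a,a,b,b)$, and no explanation contains two of them.

## 8. Conclusion

For conjunctive queries without constants, comparisons or integrity constraints, we have determined up to polylogarithmic factors how concisely ontologies can explain all missing answers in the worst case. One exponent governs the number of explanations, and a larger one governs their total size. A single construction attains both. The same construction gives a sublinear number of explanations for any query of fixed arity, and an evaluation algorithm with an optimal probe exponent.

The exact exponents remain open for arbitrary unions of conjunctive queries and for schemas with functional dependencies. It would also be useful to find a readable concept language that attains $\kappa$, since Section 7 shows that taxonomies and the derived ontologies of [10] do not.

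## References

[1] M. Abo Khamis, A.-M. Hurjui, A. Kara, D. Olteanu, D. Suciu, and Z. Tian. Output-sensitive evaluation of acyclic conjunctive regular path queries. arXiv:2509.20204, 2025.

[2] M. Abo Khamis, A. Kara, D. Olteanu, and D. Suciu. Output-sensitive evaluation of regular path queries. *Proc. ACM Manag. Data*, 2025.

[3] M. Abo Khamis, H. Q. Ngo, D. Olteanu, and D. Suciu. Boolean tensor decomposition for conjunctive queries with negation. In *ICDT*, 2019.

[4] M. Abo Khamis, H. Q. Ngo, C. Ré, and A. Rudra. Joins via geometric resolutions: Worst case and beyond. *ACM Trans. Database Syst.*, 2016.

[5] N. Alon. Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 1986.

[6] K. Alway, E. Blais, and S. Salihoglu. Box covers and domain orderings for beyond worst-case join processing. In *ICDT*, 2021.

[7] R. R. Amossen and R. Pagh. Faster join-projects and sparse matrix multiplications. In *ICDT*, 2009.

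[8] A. Atserias, M. Grohe, and D. Marx. Size bounds and query plans for relational joins. *SIAM J. Comput.*, 2013.

[9] C. Berkholz and H. Vinall-Smeeth. Factorised representations of join queries: Tight bounds and a new dichotomy. arXiv:2503.20438, 2025.

[10] B. ten Cate, C. Civili, E. Sherkhonov, and W.-C. Tan. High-level why-not explanations using ontologies. In *PODS*, 2015. arXiv:1412.2332.

[11] A. K. Chandra and P. M. Merlin. Optimal implementation of conjunctive queries in relational data bases. In *STOC*, 1977.

[12] A. Chapman and H. V. Jagadish. Why not? In *SIGMOD*, 2009.

[13] S. Deep, H. Zhao, A. Z. Fan, and P. Koutris. Output-sensitive conjunctive query evaluation. *Proc. ACM Manag. Data*, 2024.

[14] A. Durand and S. Mengel. Structural tractability of counting of solutions to conjunctive queries. *Theory Comput. Syst.*, 2015.

[15] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

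[16] S. B. Gashkov and I. S. Sergeev. A method for deriving lower bounds for the complexity of monotone arithmetic circuits computing real polynomials. *Sbornik: Mathematics*, 2012.

[17] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 2007.

[18] X. Hu. Output-optimal algorithms for join-aggregate queries. *Proc. ACM Manag. Data*, 2025.

[19] J. Huang, T. Chen, A. Doan, and J. F. Naughton. On the provenance of non-answers to queries over extracted data. *PVLDB*, 2008.

[20] S. Jukna. On set intersection representations of graphs. *J. Graph Theory*, 2009.

[21] S. Jukna and I. Sergeev. Complexity of linear Boolean operators. *Found. Trends Theor. Comput. Sci.*, 2013.

[22] N. H. Katz. On the CNF-complexity of bipartite graphs containing no squares. *Lithuanian Math. J.*, 2012.

[23] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

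[24] S. Lee, B. Ludäscher, and B. Glavic. Approximate summaries for why and why-not provenance. *PVLDB*, 2020.

[25] D. Olteanu and J. Závodný. Size bounds for factorised representations of query results. *ACM Trans. Database Syst.*, 2015.

[26] V. Rödl and M. Sales. Some results and problems on clique coverings of hypergraphs. arXiv:2206.01844, 2022.
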